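\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[top=20mm, bottom=20mm, left=30mm, right=30mm]{geometry}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\cons}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hl}[1]{\textnormal{\textbf{#1}}}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\In}{In}

\theoremstyle{plain}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}[defn]{Remark}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{eg}[defn]{Example}

\begin{document}

\title{Large bisectors are hard to recognize, whatever the metric on rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $\ell^1$-votewise metric compares two elections by adding up, voter by voter, a distance between rankings. On the vote simplex it becomes a Wasserstein metric, and the bisector of two points may contain an open ball. A distance rationalizable rule can then be tied on an open set. Hadjibeyli and Wilson proved that recognizing such large bisectors is NP-complete for the $\ell^1$ norm, which arises from the Hamming metric. They suspected that the problem is NP-hard for every $\ell^1$-votewise metric.

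We prove that it is. Take any family of rational metrics on the rankings of $m$ candidates whose distance tables can be computed in time polynomial in $m!$. Then the problem is NP-complete, with vote distributions given by their $m!$ coordinates in binary. For every such family it is also NP-hard to tell, given a consensus consisting of one point per candidate, whether the rule has ties only on finitely many hyperplanes or ties all candidates on an open set.

The proof makes no use of rankings. We give a deterministic polynomial-time algorithm which, for any sufficiently large $M$-point rational metric space, finds a linear subspace in which the vertices of the Lipschitz polytope encode at least $M^{1/160}$ independent signs. We also show that the hardness result does not extend to all quasimetrics.
\end{abstract}

\maketitle

\section{Introduction} \label{s:intro}

We ask how difficult it is to find out whether a distance-based voting rule is decisive, and whether a good choice of metric can make this easy.

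A \emph{distance rationalizable} rule is specified by a consensus and a distance, and returns the outcome of the nearest consensus election. Among the most studied distances are the $\ell^1$-\emph{votewise} ones of Elkind, Faliszewski and Slinko \cite{EFS}, which include the Hamming and Kemeny metrics. Hadjibeyli and Wilson \cite{HW} showed that on the vote simplex each such metric is induced by a norm that is not strictly convex. Two consensus points can therefore have a \emph{large} bisector, meaning one with interior, and the rule can have an open set of ties. With a generalized unanimity consensus, on the other hand, they obtain a \emph{hyperplane rule} in the sense of Mossel, Procaccia and R\'acz \cite{MPR}.

One would like an efficient test for large bisectors. For the $\ell^1$ norm on $\reals^M$, which corresponds to the Hamming metric, the problem is NP-complete by a reduction from PARTITION \cite[Prop.~5.10]{HW}. Hadjibeyli and Wilson suspect that it is NP-hard for \emph{every} $\ell^1$-votewise metric \cite[Remark~5.11]{HW}. This is an unusual kind of hardness statement. The reduction cannot build gadgets into the metric, and must find them in whichever metric it is given.

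To our knowledge the question has remained open, although the relevant geometry has been developed since. Criado, Joswig and Santos \cite{CJS} proved that under a polyhedral norm two points have a large bisector exactly when their difference is parallel to a facet of the unit ball. Jal and Jochemko \cite{JJ} described the bisectors of the Wasserstein norm of the discrete metric, and Becedas, Kohn and Venturello \cite{BKV} studied Wasserstein Voronoi cells of algebraic varieties. Dually, our question is whether a given linear hyperplane contains a vertex of the \emph{Lipschitz polytope} \cite{GP}. Chandrasekaran, Kabadi and Murty \cite{CKM} proved that deciding whether a linear program has a vertex with a given objective value is NP-complete, but there the reduction chooses the polyhedron.

The closest result we know that covers all metric spaces is due to Khan, Mim and Ostrovskii \cite{KMO}. The Wasserstein space on $2n$ points contains a $1$-complemented isometric copy of $\ell_1^n$, so the Lipschitz polytope projects onto an $n$-cube. This does not by itself give a reduction, because vertices of the polytope may project to points that are not vertices of the cube. Excluding such unwanted vertices is the main work of this paper.

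\subsection{Outline of paper and our contribution}

Section~\ref{s:defs} fixes notation. In Section~\ref{s:select} we recall the criterion for a large bisector and introduce \emph{selectors}: linear subspaces in which the vertices of the Lipschitz polytope encode exactly the sign vectors of a given length. A selector is all that a reduction from PARTITION needs.

We construct selectors in two ways. Section~\ref{s:fans} starts from a \emph{fan}, a set of points whose function values can be lowered one at a time. Section~\ref{s:lines} shows how to find either a fan or a long convex geodesic, and how to turn the geodesic into either a selector or a fan.

Section~\ref{s:hard} contains the main results. Every sufficiently large $M$-point rational metric space has a selector of size at least $M^{1/160}$, which can be found in deterministic polynomial time (Theorem~\ref{thm:selector}). Hence the problem is NP-complete for every family of rational metrics on rankings with polynomial-time computable distance tables (Theorem~\ref{thm:main}). No neutrality or genericity is assumed. For each such family, and assuming the Exponential Time Hypothesis, the time required is doubly exponential in the number of candidates (Corollary~\ref{cor:eth}).

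In Section~\ref{s:limits} we show that symmetry of the distance cannot be dropped. We also show that when elections are listed voter by voter, the problem becomes polynomial for the Hamming metric but is NP-complete for the Kemeny metric. Section~\ref{s:future} lists what remains open.

\section{Basic definitions} \label{s:defs}

Throughout, $(X,d)$ is a metric space with $M\geq 2$ points and rational distances, given to algorithms as a table. In the application to voting, $X$ is the set $L(C)$ of rankings of a set $C$ of $m$ candidates, and $M=m!$.

\subsection{Distances and bisectors}

Let $H_M=\{x\in\reals^X : \sum_u x_u=1\}$, let $\Delta_M\subset H_M$ be the simplex of nonnegative points, and let $o$ be its centre. The vertex of $\Delta_M$ corresponding to $u\in X$ is $e_u$.

\begin{defn}
A real function $f$ on a subset of $X$ is \hl{Lipschitz} if $|f(u)-f(v)|\leq d(u,v)$ for all $u,v$ in its domain. For $z\in\reals^X$ with coordinate sum zero, put
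\[
\|z\|=\max\{\ip{f}{z} : f \text{ Lipschitz on } X\}.
\]
The \hl{bisector} of $x,y\in H_M$ is $\beta(x,y)=\{x'\in H_M : \|x'-x\|=\|x'-y\|\}$. It is \hl{large} if it contains an open ball of $H_M$.
\end{defn}

By Kantorovich--Rubinstein duality \cite{Vil}, $\|x-y\|$ is the $1$-Wasserstein distance between $x,y\in\Delta_M$. For $X=L(C)$ this is the metric on vote distributions induced by the normalized $\ell^1$-votewise metric built from $d$ \cite[Sections~3.3 and~5]{HW}. Given disjoint consensus sets $\cons_c\subset\Delta_M$ for $c\in C$, the rule $\R(\cons,d)$ elects the candidates whose sets are nearest to the input. We call it a \hl{hyperplane rule} if, after removing finitely many hyperplanes from $\Delta_M$, it has a unique winner that is constant on each component.

\begin{defn}
A family $\mathbf d=(d_m)_{m\geq2}$ of rational metrics on the rankings of $m$ candidates is \hl{effective} if the table of $d_m$ can be computed in time polynomial in $m!$. The input of \hl{LARGE-BISECTOR}$(\mathbf d)$ is a pair of rational points $x,y\in\Delta_{m!}$, with all coordinates written in binary. The question is whether $\beta(x,y)$ is large under $d_m$.
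\end{defn}

\begin{remark}
The discrete metric, the inversion metric and Spearman's footrule are effective, as is any rational metric that can be evaluated in time $(m!)^{O(1)}$. The Hamming version in \cite{HW} is posed in $\reals^M$, for points that need not be distributions. We work in $H_M$ because the norm for a general metric is defined only on zero-sum vectors.
\end{remark}

\subsection{Rigid functions}

\begin{defn}
Let $f$ be Lipschitz. Write $u\preceq_f v$, and say that $v$ is \hl{above} $u$, if $f(v)=f(u)+d(u,v)$. A pair of distinct comparable points is \hl{tight}. The function $f$ is \hl{rigid} if its tight pairs form a connected graph on its domain. A point $w$ lies \hl{between} $u$ and $v$ if $d(u,v)=d(u,w)+d(w,v)$.
\end{defn}

The triangle inequality shows that $\preceq_f$ is a partial order, and that when $u\preceq_f v$,
\begin{equation}\label{eq:between}
u\preceq_f w\preceq_f v \iff w \text{ lies between } u \text{ and } v .
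\end{equation}

Modulo constants, the Lipschitz functions on $X$ form a polytope whose vertices are the rigid functions (see \cite{Far,GP}). Indeed, a connected graph of tight pairs determines $f$ up to a constant, while a component of a disconnected one can be shifted slightly in both directions.

\begin{defn}
The \hl{extension} \cite{McS} of a Lipschitz function $g$ on a nonempty set $S\subseteq X$ is
\[
\hat g(v)=\min_{u\in S}\,\bigl(g(u)+d(u,v)\bigr)\qquad (v\in X).
\]
\end{defn}

The extension is Lipschitz and agrees with $g$ on $S$. The points of $S$ below $v$ are exactly those attaining the minimum. In particular, $\hat g$ is rigid whenever $g$ is.

We twice use the fact that a loopless digraph with out-degrees at most $r$ has an independent set containing a fraction $1/(2r+1)$ of its vertices. Such a set can be found greedily, since every subgraph has a vertex of total degree at most $2r$.

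\section{Bisectors and selectors} \label{s:select}

The following is the criterion of Criado, Joswig and Santos \cite[Prop.~2]{CJS} for our norm. We include a proof because we need to place the open ball inside the simplex.

\begin{prop}\label{prop:criterion}
\leavevmode
\begin{enumerate}
\item[(i)] If no rigid $f$ satisfies $\ip{f}{x-y}=0$, then $\beta(x,y)$ lies in finitely many hyperplanes of $H_M$.
\item[(ii)] If $f$ is rigid and $\ip{f}{x^1}=\dots=\ip{f}{x^k}$, where $x^i\in H_M$, then there is an open ball all of whose points are equidistant from $x^1,\dots,x^k$. If $\|x^i-o\|_1<M^{-2}$ for all $i$, the ball can be taken inside $\Delta_M$.
\end{enumerate}
\end{prop}

\begin{proof}
Normalize rigid functions to vanish at a fixed point, so that there are finitely many. Each $x'\in\beta(x,y)$ satisfies $\ip{f}{x'-x}=\ip{f'}{x'-y}$ for some rigid $f,f'$. Under the hypothesis of (i) we have $f\neq f'$, so this equation defines a hyperplane of $H_M$.

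For (ii), take a spanning tree $T$ of tight pairs $(u,v)$, oriented so that $f(u)-f(v)=d(u,v)$. The vectors $e_u-e_v$ form a basis of the zero-sum vectors. The coordinates of $z$ in this basis are sums of entries of $z$, so they are at most $\|z\|_1$ in absolute value. If they are nonnegative, the triangle inequality gives $\|z\|=\ip{f}{z}$.

Choose $\gamma>\max_i\|x^i-o\|_1$. For all $x'$ near $o+\gamma\sum_{T}(e_u-e_v)$, each $x'-x^i$ has positive coordinates in the basis. Hence $\|x'-x^i\|=\ip{f}{x'-x^i}$, which is independent of $i$. When $\gamma=M^{-2}$, the point $o+\gamma\sum_{T}(e_u-e_v)$ is interior to $\Delta_M$.
\end{proof}

Several linear conditions on a rigid function can be merged into one.

\begin{prop}\label{prop:merge}
Suppose that $d$ is integer-valued with diameter $\delta$. Let $z_0,\dots,z_r$ be integer zero-sum vectors, not all zero, and put $K=1+\delta\max_i\|z_i\|_1$ and $z=\sum_iK^iz_i$. Then $z\neq0$, and a rigid function is orthogonal to $z$ if and only if it is orthogonal to every $z_i$.
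\end{prop}

\begin{proof}
For rigid $f$, the differences $f(u)-f(v)$ are integers, so $\ip{f}{z_i}$ is an integer of absolute value less than $K$. The same is true of the entries of $z_i$. If integers $n_i$ with $|n_i|<K$ satisfy $\sum_i K^in_i=0$, then they all vanish.
\end{proof}

\begin{defn}
A \hl{selector of size $k$} is a rational subspace $\Lambda\subseteq\reals^X$ containing the constants, together with rational linear forms $\xi_1,\dots,\xi_k$ on $\Lambda$ vanishing on the constants, such that
\[
\{(\xi_1(f),\dots,\xi_k(f)) : f\in\Lambda \text{ is rigid}\}=\{-1,1\}^k .
\]
\end{defn}

Discarding forms gives selectors of every smaller size.

\begin{prop}\label{prop:reduce}
Given a selector of size $k$ and positive integers $s_1,\dots,s_k$, we can compute in polynomial time a nonzero zero-sum vector $z$ with the following property. Some rigid function is orthogonal to $z$ if and only if $\sum_i\pm s_i=0$ for some choice of signs.
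\end{prop}

\begin{proof}
Such signs exist exactly when some rigid $f$ satisfies $f\in\Lambda$ and $\sum_is_i\xi_i(f)=0$. These conditions can be written as $\ip{f}{z_j}=0$ for integer zero-sum vectors $z_j$. The $z_j$ are not all zero, because $\sum_i s_i\xi_i$ takes the value $\sum_i s_i$ on $\Lambda$. Scaling $d$ to be integer-valued only scales the rigid functions, so Proposition~\ref{prop:merge} applies.
\end{proof}

\section{Fans and boxes} \label{s:fans}

\subsection{Finding a box}

\begin{defn}
A \hl{fan} is a triple $(S,g,W)$, where $g$ is rigid on $S$, $W\subseteq X\setminus S$, and every point of $W$ is maximal in $S\cup W$ under $\preceq_{\hat g}$. Its size is $|W|$.
\end{defn}

\begin{eg}\label{eg:antichain}
Let $p\in X$. If $W\subseteq X\setminus\{p\}$ is an antichain for $\preceq_{d(p,\cdot)}$, then $(\{p\},0,W)$ is a fan.
\end{eg}

\begin{defn}
A \hl{box} consists of a set $W\subsetneq X$, a rigid function $g$ on $B=X\setminus W$, and intervals $I_w=[\mu_w-h_w,\mu_w+h_w]$ with $h_w>0$ for $w\in W$, such that:
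\begin{itemize}
\item a function $f$ that agrees with $g$ on $B$ is Lipschitz if and only if $f(w)\in I_w$ for all $w\in W$;
\item when $f(w)$ is an endpoint of $I_w$, the point $w$ is tight with a point of $B$.
\end{itemize}
Its size is $|W|$.
\end{defn}

A Lipschitz function $f$ that agrees with $g$ on $B$ is rigid exactly when every $f(w)$ is an endpoint, since an interior value can be moved in both directions. Fixing some of the values at endpoints gives boxes of every smaller size.

\begin{prop}\label{prop:box}
From a fan of size $n\geq12$ we can compute in polynomial time a box of size at least $n/(100\ln M)$.
\end{prop}

\begin{proof}
\emph{Step 1: a box in $Y=S\cup W$.} Put $U=\hat g$. For $w\in W$ let
\[
\lambda(w)=\max_{v\in Y\setminus\{w\}}\bigl(U(v)-d(v,w)\bigr),
\]
attained at $v=\varphi(w)$. Since $w$ is maximal, $\lambda(w)<U(w)$. Choose $W'\subseteq W$ with $|W'|\geq n/3$ and $\varphi(W')\cap W'=\emptyset$.

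Let $f$ be a function on $Y$ that equals $U$ off $W'$ and has $\lambda(w)\leq f(w)\leq U(w)$ on $W'$. For distinct $v,w\in Y$, the difference $f(v)-f(w)$ is at most $U(v)-\lambda(w)$ if $w\in W'$, and at most $U(v)-U(w)$ otherwise. So $f$ is Lipschitz. At its upper endpoint $w$ is tight with a point of $S$, and at its lower endpoint it is tight with $\varphi(w)$. Also $U$ is rigid on $Y\setminus W'$. Thus $W'$ is a box in the space $Y$.

\emph{Step 2: a fan that covers $X$.} For $v\in X$ let $D(v)=\{w\in W' : w\preceq_U v\}$, and put $r=\lceil4\ln M\rceil$. The greedy algorithm finds a set $Z\subseteq W'$ that meets every $D(v)$ having more than $r$ elements, with
\[
|Z|\leq (|W'|/r)\ln M+1\leq|W'|/2 .
\]
Let $g'$ equal $\lambda$ on $Z$ and $U$ on $Y\setminus Z$, and let $U'$ be the extension of $g'$ to $X$. Then $U'\leq U$.

For each $w\in W'\setminus Z$, choose a point $v$ above $w$ that is maximal in $X$ under $\preceq_{U'}$. Then
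\[
U(v)\geq U'(v)=U(w)+d(w,v)\geq U(v),
\]
so $w\in D(v)$ and $U'(v)=U(v)$. If some $u\in Z$ belonged to $D(v)$, we would have $U'(v)\leq\lambda(u)+d(u,v)<U(v)$. Hence $|D(v)|\leq r$, and the set $W''$ of chosen points has at least $|W'|/(2r)$ elements.

If a chosen point $v$ lies in $Y$, then $v=w$, because $w$ is maximal in $Y$ under $\preceq_U$. So $W''\cap Y\subseteq W'\setminus Z$, and $g'$ is rigid on $Y\setminus W''$ by Step~1. Under $\preceq_{U'}$, every point outside $Y$ and every point of $W'\setminus Z$ is strictly above some point of $Y$. That point is not maximal, so it is not in $W''$. It follows that the restriction of $U'$ to $X\setminus W''$ is rigid and has extension $U'$. This restriction and $W''$ therefore form a fan that covers $X$.

Applying Step~1 to the new fan gives a box in $X$ of size at least $n/(18r)\geq n/(100\ln M)$.
\end{proof}

\subsection{From a box to a selector}

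A box does not immediately give a selector. The condition $f|_B=g$ is not homogeneous, and a subspace can only impose $f|_B=tg$ for some real $t$, up to a constant.

\begin{eg}
For the discrete metric, take $B=\{p,p'\}$ with $g(p)=0$ and $g(p')=1$, and let every $I_w$ be $[0,1]$. This is a box. The indicator function of any nonempty subset of $W$ is rigid and has $t=0$.
\end{eg}

To force $|t|=1$ we copy each sign to many points of the box, and keep most of the points as guards. When $|t|<1$, some guard will be tight with nothing.

\begin{prop}\label{prop:boxsel}
From a box of sufficiently large prime size $N$ we can compute in polynomial time a selector of size $k=\lfloor N^{1/10}\rfloor$.
\end{prop}

\begin{proof}
\emph{Step 1: choosing the copies.} For $\tau=(t,\xi)\in\reals^2$, let $\Gamma_\tau$ be the digraph on $W$ that has an arc $(u,v)$, for $u\neq v$, when
\[
\bigl|(t\mu_u+\xi h_u)-(t\mu_v-\xi h_v)\bigr|>d(u,v).
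\]
It depends only on the face containing $\tau$ in an arrangement of $2N(N-1)$ lines. So there are at most $8N^4$ such digraphs, and we can list them. Let $\Out_\tau(P)$ be the set of heads of arcs with tail in $P$, and $\In_\tau(Q)$ the set of tails of arcs with head in $Q$.

Put $\varepsilon=1/(4k)$. Call a pair $(P,Q)$ of subsets of $W$ \emph{safe} if, for every $\tau$ such that $\Gamma_\tau$ has no arc from $P$ to $Q$,
\[
|\Out_\tau(P)|<\varepsilon N\quad\text{and}\quad|\In_\tau(Q)|<\varepsilon N .
\]
Safety can be tested in polynomial time. We construct safe pairs $(P_1,Q_1),\dots,(P_k,Q_k)$ with all $2k$ sets nonempty and disjoint, using two-point sampling \cite{CG}.

Identify $W$ with $\ints_N$ and put $s=\lceil N^{2/5}\rceil$. For independent uniform $a,b\in\ints_N$, the points $a+ib$ with $0\leq i<s$ are uniform and pairwise independent. By Chebyshev's inequality they miss a given set of size at least $\varepsilon N$ with probability at most $1/(\varepsilon s)$. Let $P$ and $Q$ be independent, each a union of $20$ independent progressions of this kind.

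There is no arc from $P$ to $Q$ exactly when $Q$ misses $\Out_\tau(P)$, or equivalently when $P$ misses $\In_\tau(Q)$. Conditioning first on $P$ and then on $Q$, we see that the pair is unsafe with probability at most
\[
16N^4(\varepsilon s)^{-20}=O(N^{-2}).
\]
Pairs chosen earlier occupy at most $40ks$ points. So $P$ and $Q$ meet each other or an earlier set with probability $O(ks^2/N)=O(N^{-1/10})$. For large $N$ a suitable pair therefore exists at each stage, and we find it by searching the $N^{80}$ sample points.

Call the unused points of $W$ \emph{guards}. There are more than $N/2$ of them.

\emph{Step 2: the subspace.} Let $\Lambda$ consist of the functions that, up to an additive constant, have the form
\[
f(w)=\begin{cases}
t\,g(w) & w\in B,\\
t(\mu_w+h_w) & w\text{ a guard},\\
t\mu_w+\xi_ih_w & w\in P_i,\\
t\mu_w-\xi_ih_w & w\in Q_i .
\end{cases}
\]
On $B$ together with the guards, $f$ is $t$ times a rigid, and hence nonconstant, function. So $t,\xi_1,\dots,\xi_k$ are well-defined linear forms on $\Lambda$. With $t=1$, every $\xi\in\{-1,1\}^k$ gives a rigid function.

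Conversely, let $f\in\Lambda$ be rigid. Then $|t|\leq1$. If $|t|=1$, then $tf$ agrees with $g$ on $B$ up to a constant, so every $\xi_i$ is $\pm1$. It remains to exclude $|t|<1$.

\emph{Step 3: an isolated guard.} Suppose that $|t|<1$, and let $v$ be a guard. It is tight with some point $u$, which cannot be a guard or a point of $B$. So $u\in P_i\cup Q_i$ for some $i$, and $f(u)=t\mu_u+\eta h_u$ with $\eta=\pm\xi_i$. The box property gives
\[
\bigl|t\mu_u+\eta'h_u-f(v)\bigr|\leq|t|\,d(u,v)<d(u,v)\qquad\text{whenever }|\eta'|\leq|t| .
\]
Hence $|\eta|>|t|$ and $f(u)-f(v)=\operatorname{sign}(\eta)\,d(u,v)$.

Replacing $f(v)=t\mu_v+th_v$ by $t\mu_v-\eta h_v$ now moves this value strictly farther from $f(u)$. With $\tau_i=(t,\xi_i)$, this says that $v\in\Out_{\tau_i}(P_i)$ if $u\in P_i$, and $v\in\In_{\tau_i}(Q_i)$ if $u\in Q_i$.

Since $f$ is Lipschitz, $\Gamma_{\tau_i}$ has no arc from $P_i$ to $Q_i$. By safety there are fewer than $2k\varepsilon N=N/2$ guards, a contradiction.
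\end{proof}

\section{Lines} \label{s:lines}

\subsection{Finding a line}

\begin{defn}
A \hl{geodesic} is a sequence $a_0,\dots,a_L$ of distinct points in which $a_j$ lies between $a_i$ and $a_l$ whenever $i<j<l$. Its \hl{edges} are the pairs $(a_{i-1},a_i)$, and the \hl{slope} of $f$ on such an edge is $(f(a_i)-f(a_{i-1}))/d(a_{i-1},a_i)$. A geodesic is a \hl{line} if no other point of $X$ lies between two of its points.
\end{defn}

A function on a geodesic is Lipschitz when its slopes lie in $[-1,1]$. Two points of the geodesic are then tight exactly when the slopes between them all equal $1$ or all equal $-1$. Every contiguous part of a line is a line.

We also note the following consequence of \eqref{eq:between}. Let $g$ be Lipschitz on $A$ and let $b\notin A$. Since $b$ is above some point of $A$,
\begin{equation}\label{eq:live}
\text{if $b\preceq_{\hat g}a$ for some $a\in A$, then $b$ lies between the points of a tight pair of $g$.}
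\end{equation}

\begin{prop}\label{prop:line}
Given an integer $q\geq1$ with $q^2<M$, we can find in polynomial time either a fan of size at least $q$ or a line with at least $\lfloor(M-1)/q^2\rfloor$ points.
\end{prop}

\begin{proof}
Fix $p$ and order $X\setminus\{p\}$ by $\preceq_{d(p,\cdot)}$. Points of equal height in this order form an antichain. If some such antichain has $q$ points, we use Example~\ref{eg:antichain}. Otherwise a longest chain $A$ has at least $(M-1)/q$ points. It is a geodesic, and no third point lies between two consecutive points of $A$.

Split $A$ into $q$ consecutive disjoint blocks, each with at least $\lfloor(M-1)/q^2\rfloor$ points. If a block is a line, we are done. Otherwise, for each $j$ there is a point $b_j\notin A$ between two points of the $j$th block. The $b_j$ are at different distances from $p$, and between any two of them lies a point of $A$.

Let $g$ have slopes $1,-1,1,-1,\dots$ along $A$. It is rigid, and only consecutive points are tight. By \eqref{eq:live}, no $b_j$ is below a point of $A$ under $\preceq_{\hat g}$. By \eqref{eq:between}, no $b_j$ is then below another $b_i$. Thus $(A,g,\{b_1,\dots,b_q\})$ is a fan.
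\end{proof}

\subsection{From a line to a selector}

We store each sign as a pair of opposite slopes on the line. If such a slope is strictly between $-1$ and $1$ in a rigid function, then the stretch between the two edges must be tight with a point off the line. We show that if this can happen in many places, then those outside points form a fan.

\begin{prop}\label{prop:linesel}
Let $q\geq1$ be an integer and put $n=90q^3$. From a line with at least $n^4$ edges we can compute in polynomial time either a fan of size at least $q$ or a selector of size $q^2$.
\end{prop}

\begin{proof}
\emph{Step 1: marking edges.} After reversing the line if necessary, we can mark $n$ edges so that one of the following holds.
\begin{itemize}
\item[(E)] All marked lengths lie in an interval $[\ell,(1+1/n)\ell]$.
\item[(G)] Each marked edge is at least twice as long as the next marked edge along the line.
\end{itemize}
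To see this, sort the edges by length. If no $n$ consecutive edges in the sorted list satisfy (E), then the length at least doubles every $n^2$ places. This gives $n^2$ edges whose lengths differ pairwise by a factor of at least $2$. By the Erd\H{o}s--Szekeres theorem, $n$ of them occur in monotone order of length along the line.

Call the third, sixth, ninth, \dots\ marked edges \emph{active}. Put $p=a_0$. Let $g_0$ vanish at $p$ and have slope $-1$ on active edges and $1$ on all other edges. Each active edge is no longer than the two preceding marked edges together, so $g_0\geq0$.

\emph{Step 2: the subspace.} A \emph{neighbour} of $p$ is a point $v\neq p$ with no third point between $p$ and $v$. The neighbours form an antichain as in Example~\ref{eg:antichain}, so we may assume that there are fewer than $q$ of them. For each neighbour $v$, let $i(v)$ be the least $i$ such that
\[
g_0(a_i)+d(a_i,v)<d(p,v),
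\]
with $i(v)=\infty$ if there is none.

Divide the $30q^3$ active edges into $q$ consecutive batches of equal size. For some batch, running from $a_\alpha$ to $a_{\alpha'}$, no $i(v)$ lies in $(\alpha,\alpha']$. Fix this batch, and keep only the line $A=\{a_0,\dots,a_{\alpha'}\}$. Call a neighbour $v$ \emph{blocked} if $i(v)\leq\alpha$, and \emph{open} otherwise.

Divide the batch into $\omega=5q^2$ \emph{windows}, each consisting of six consecutive active edges. The \emph{interior} of a window is the set of points of $A$ after its first edge and before its sixth, including the inner endpoints of these two edges. Its \emph{core} is defined in the same way using the third and fourth edges.

For $t\in\reals$ and $\xi\in\reals^\omega$, let $F_{t,\xi}$ be the function on $A$ that vanishes at $p$, has slopes
\[
(t,\,-t,\,\xi_j,\,-\xi_j,\,t,\,-t)
\]
on the six edges of window $j$, and has the same slope as $tg_0$ on every other edge. Let $\Lambda$ consist of the functions $f$ on $X$ such that, for some $t$ and $\xi$,
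\[
f-f(p)=F_{t,\xi}\text{ on }A,\qquad f(v)-f(p)=t\,d(p,v)\text{ for every open }v .
\]
Here $t$ and the $\xi_j$ are slopes of $f$, so they are linear forms on $\Lambda$.

If $\xi\in\{-1,1\}^\omega$, then $F_{1,\xi}$ is rigid and $F_{1,\xi}\geq g_0$ on $A$. Its extension therefore takes the value $d(p,v)$ at every open $v$. So this extension is a rigid member of $\Lambda$, and every sign vector occurs.

Now let $f\in\Lambda$ be any rigid function. The first edge has slope $t$, so $|t|\leq1$. The point $p$ is tight with some point, and hence by \eqref{eq:between} with some neighbour $v$. If $v$ were blocked, then for $a=a_{i(v)}$ we would have
\[
|f(v)-f(p)|\leq|t|\,g_0(a)+d(a,v)<d(p,v).
\]
So $v$ is open, and $|t|=1$.

\emph{Step 3: good windows.} Call window $j$ \emph{bad with sign} $\sigma\in\{-1,1\}$ if there are $\xi\in[-1,1]^\omega$, a point $a$ in its core and a point $b\notin A$ such that
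\begin{equation}\label{eq:bad}
\sigma F_{1,\xi}(a)+d(a,b)\leq\sigma F_{1,\xi}(a')+d(a',b)\qquad\text{for all }a'\in A .
\end{equation}
This can be tested, and a witness found, by linear programming. A window that is bad with neither sign is \emph{good}.

Let $f\in\Lambda$ be rigid. Replacing $f$ by $-f$ if necessary, we have $t=1$ and $\xi\in[-1,1]^\omega$. Suppose that $|\xi_j|<1$. Then no point in the core of window $j$ is tight with a point of $A$ outside that core. By rigidity, $f(b)=f(a)+\sigma d(a,b)$ for some $a$ in the core, some $b\notin A$ and some sign $\sigma$. Since $f$ is Lipschitz, \eqref{eq:bad} follows.

So $\xi_j=\pm1$ for every good window $j$. If there are $q^2$ good windows, then their forms $\xi_j$ make $\Lambda$ a selector of size $q^2$.

\emph{Step 4: separating bad windows.} Otherwise at least $2q^2$ windows are bad with the same sign $\sigma$. Fix a witness $(\xi^j,a^j,b_j)$ for each of them.

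A \emph{portal} of $b_j$ is a point $a\in A$ such that no other point of $A$ lies between $b_j$ and $a$. The portals form an antichain for $\preceq_{d(b_j,\cdot)}$, so we may assume that each $b_j$ has fewer than $q$ portals. Draw an arc from $j$ to $i\neq j$ if the interior of window $i$ contains a portal of $b_j$. Among our $2q^2$ windows, choose a set $J$ of $q$ windows that is independent in this digraph.

Define a rigid function $G$ on $A$, with $G(p)=0$, by the following slopes:
\begin{itemize}
\item $(-1,-1,-1,1,1,1)$ on the six edges of each window in $J$;
\item on the third and fourth edges of every other window, $(1,-1)$ in case (E) and $(-1,-1)$ in case (G);
\item on all remaining edges, the slope of $\sigma F_{1,\xi}$, which does not depend on $\xi$.
\end{itemize}

\emph{Claim.} Let $\xi\in[-1,1]^\omega$ and $D=G-\sigma F_{1,\xi}$. Suppose that $a$ is in the core of a window $j\in J$, and that $a'\in A$ is in the interior of no window of $J$. Then $D(a')>D(a)$.

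The function $D$ changes only on the six edges of each window. Writing $\theta=\sigma\xi_i$, its slopes on window $i$ are
\[
\begin{array}{ll}
(-1-\sigma,\ -1+\sigma,\ -1-\theta,\ 1+\theta,\ 1-\sigma,\ 1+\sigma) & \text{if }i\in J,\\
(0,\ 0,\ 1-\theta,\ -1+\theta,\ 0,\ 0) & \text{if }i\notin J,\text{ in case (E)},\\
(0,\ 0,\ -1-\theta,\ -1+\theta,\ 0,\ 0) & \text{if }i\notin J,\text{ in case (G)}.
\end{array}
\]
Walk along $A$ from $a$ to $a'$. While we leave window $j$, the function $D$ never falls, and it rises at rate $2$ on one of the two outermost edges on that side. Any other window of $J$ that we enter is crossed completely.

In case (E), leaving window $j$ gains at least $2\ell$. In any window the slopes form opposite pairs and have absolute value at most $2$, so a complete crossing loses at most $6\ell/n$. A partial crossing of a window outside $J$ loses at most $2\ell/n$, since from either side $D$ rises before it falls. The total loss is at most $6\omega\ell/n<2\ell$.

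In case (G), every marked edge is longer than all later marked edges together. If we walk away from $p$, leaving window $j$ gains at least twice the length of its sixth edge, and this exceeds all later losses. If we walk towards $p$, windows outside $J$ lose nothing. A window of $J$ loses at most twice the total length of its last three edges, and gains at least twice the length of its second edge, which is more. This proves the claim.

\emph{Step 5: the fan.} Let $j\in J$, and use the order $\preceq_{\hat G}$. Adding the claim to \eqref{eq:bad}, with $\xi=\xi^j$, gives
\[
G(a^j)+d(a^j,b_j)<G(a')+d(a',b_j)
\]
for every $a'\in A$ that is in the interior of no window of $J$. So every point of $A$ below $b_j$ is in the interior of a window of $J$.

Let $a'$ be a point of $A$ below $b_j$. Among the points of $A$ between $a'$ and $b_j$, let $a''$ be one nearest to $b_j$. It is a portal of $b_j$, and $a'\preceq a''\preceq b_j$. Since $J$ is independent, $a''$ is in the interior of window $j$. The function $G$ decreases on every edge of the walk from $a''$ to $a'$, whereas it increases on leaving the interior of window $j$ in either direction. So $a'$ is in the interior of window $j$ as well.

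Thus the sets $\{a'\in A : a'\preceq b_j\}$, for $j\in J$, are nonempty and disjoint. Hence the $b_j$ are distinct and pairwise incomparable. Since $A$ is a line, \eqref{eq:live} shows that no $b_j$ is below a point of $A$. Therefore $(A,G,\{b_j : j\in J\})$ is a fan of size $q$.
\end{proof}

\section{Hardness for every metric} \label{s:hard}

\begin{thm}\label{thm:selector}
There are an absolute constant $M_0$ and a deterministic polynomial-time algorithm that, given any rational metric on $M\geq M_0$ points, outputs a selector of size at least $M^{1/160}$.
\end{thm}

\begin{proof}
Put $q=\lfloor M^{1/15}\rfloor$. For large $M$ we have $\lfloor(M-1)/q^2\rfloor>(90q^3)^4$. So Propositions~\ref{prop:line} and~\ref{prop:linesel} produce either a selector of size $q^2$ or a fan of size at least $q$.

In the second case, Proposition~\ref{prop:box} gives a box of size at least $q/(100\ln M)$. By Bertrand's postulate we can shrink it to a prime size $N\geq q/(200\ln M)$. Proposition~\ref{prop:boxsel} then gives a selector of size $\lfloor N^{1/10}\rfloor$, which exceeds $M^{1/160}$ for large $M$.

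All the numbers involved come from the distances by sums, differences, halving and linear programming, so they have polynomial length.
\end{proof}

\begin{thm}\label{thm:main}
For every effective family $\mathbf d$ of metrics on rankings, LARGE-BISECTOR$(\mathbf d)$ is NP-complete. It remains NP-hard if the bisector is required to contain an open ball inside the simplex.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:criterion}, $\beta(x,y)$ is large exactly when some rigid $f$ is orthogonal to $x-y$. An oriented spanning tree of tight pairs determines $f$ up to a constant and serves as a certificate. So the problem is in NP.

We reduce from PARTITION \cite{GJ}, which asks whether positive integers $s_1,\dots,s_k$ admit signs with $\sum_i\pm s_i=0$. Take the least $m$ with $M=m!\geq\max(M_0,k^{160})$. Then $M=O(k^{161})$, so we can compute the table of $d_m$ in polynomial time. Theorem~\ref{thm:selector} gives a selector of size $k$, and Proposition~\ref{prop:reduce} then gives a vector $z\neq0$. Put
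\begin{equation}\label{eq:sites}
x^i=o+\frac{i\,z}{2mM^2\|z\|_1}\qquad(1\leq i\leq m).
\end{equation}
These are distinct rational points of $\Delta_M$ with $\|x^i-o\|_1<M^{-2}$. By Proposition~\ref{prop:criterion}, if the signs exist then $\beta(x^1,x^2)$ contains an open ball inside $\Delta_M$. If they do not exist, it lies in finitely many hyperplanes.
\end{proof}

\begin{remark}
Effectiveness is needed only to obtain the distance table. For an arbitrary family of rational metrics whose values have $(m!)^{O(1)}$ bits, the same reduction works with the table supplied as advice. The proof also applies to any polynomial-time constructible sequence of finite metric spaces whose sizes are unbounded and grow at most polynomially from one term to the next.
\end{remark}

\begin{cor}\label{cor:rule}
Fix an effective family $\mathbf d$. Given a consensus $\cons$ with one rational point of the simplex for each of $m$ candidates, it is NP-hard to distinguish the following two cases:
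\begin{itemize}
\item $\R(\cons,d_m)$ is a hyperplane rule;
\item $\R(\cons,d_m)$ ties all $m$ candidates on a nonempty open subset of the simplex.
\end{itemize}
\end{cor}

\begin{proof}
Assign the point $x^i$ of \eqref{eq:sites} to the $i$th candidate. All differences $x^i-x^j$ with $i\neq j$ are nonzero multiples of $z$. For a yes-instance of PARTITION, Proposition~\ref{prop:criterion}(ii) gives the second case. For a no-instance, all bisectors lie in finitely many hyperplanes. Off these hyperplanes the winner is unique, and it is locally constant by continuity.
\end{proof}

\begin{cor}\label{cor:eth}
Let $\mathbf d$ be effective, and write $M=m!$. Up to factors polynomial in the input length, LARGE-BISECTOR$(\mathbf d)$ can be solved in time $2^{O(M\log M)}$. Under the Exponential Time Hypothesis it cannot be solved in time $2^{M^{1/200}}$, up to such factors. Both bounds have the form $2^{2^{\Theta(m\log m)}}$.
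\end{cor}

\begin{proof}
For the upper bound, try all $2^{M-1}M^{M-2}$ oriented spanning trees. For the lower bound, the hypothesis and the sparsification lemma \cite{IPZ} exclude time $2^{o(k)}$ for 3-SAT with $O(k)$ variables and clauses. The standard reduction turns such a formula into a PARTITION instance with $O(k)$ numbers of $O(k)$ bits. Our reduction then has $M=O(k^{161})$, so $M^{1/200}=o(k)$.
\end{proof}

\section{Other distances and other inputs} \label{s:limits}

The framework of \cite{HW} allows distances that are not symmetric. Theorem~\ref{thm:main} does not hold for all of them.

\begin{eg}\label{eg:quasi}
Identify the rankings with $\ints_M$ in lexicographic order, and let $d(u,v)$ be the least nonnegative residue of $u-v$. This is a quasimetric. The transportation cost from $x$ to $y$ is the maximum of $\ip{f}{x-y}$ over all $f$ with $f(u)-f(v)\leq d(u,v)$ for all $u,v$.

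These constraints reduce to $f(v+1)-f(v)\leq1$ for $v\in\ints_M$. Since the increments sum to zero, the constraints define, modulo constants, a simplex with $M$ vertices. The proof of Proposition~\ref{prop:criterion}(i) applies to these vertices. The converse also holds, because the normal cone at a vertex has interior. So a large bisector can be recognized by computing $M$ inner products.
\end{eg}

PARTITION is easy when its numbers are small, as noted in \cite[Remark~5.9]{HW}. It is therefore natural to ask what happens when the input is a pair of elections listed voter by voter. Here the choice of metric does matter.

\begin{prop}\label{prop:listed}
Suppose that $x$ and $y$ are given as the vote distributions of two explicitly listed elections, with $m$ part of the input. Deciding whether $\beta(x,y)$ is large is in P for the Hamming metric, and is NP-complete for the Kemeny metric.
\end{prop}

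\begin{proof}
For the discrete metric, the rigid functions are, up to constants, the indicators of nonempty proper subsets of $X$. So we must find such a subset on which $x-y$ sums to zero. If some ranking occurs in neither election, it forms such a subset. Otherwise $M$ is at most the total number of voters, and dynamic programming applies.

The inversion metric $d_K$ is the path metric of a connected bipartite graph. Hence a Lipschitz function on $X$ is rigid exactly when all differences $f(u)-f(v)$ are integers congruent to $d_K(u,v)$ modulo $2$. This parity condition is preserved by extension. So the values of $f$ on the rankings that occur in the two elections form a certificate, and the problem is in NP.

We reduce from CLIQUE, with a graph $(\{1,\dots,n\},E)$ and a target size $\kappa\geq2$. Take a ranking of $2n+2$ candidates, grouped into adjacent pairs numbered $0,\dots,n$. Let $\rho_I$ be obtained by swapping the pairs with numbers in $I$, so that $d_K(\rho_I,\rho_{I'})=|I\triangle I'|$. Write $f_I=f(\rho_I)-f(\rho_\emptyset)$, and impose the equations
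\[
\sum_{i=1}^nf_{\{i\}}=(2\kappa-n)f_{\{0\}},\qquad \sum_{\{i,j\}\in E}f_{\{i,j\}}=\kappa(\kappa-1)f_{\{0\}} .
\]

For a rigid solution we may assume that $f_{\{0\}}=1$. By the first equation, exactly $\kappa$ vertices $i$ have $f_{\{i\}}=1$, and the others have $f_{\{i\}}=-1$. We have $f_{\{i,j\}}\leq2$ when both $i$ and $j$ are among these $\kappa$ vertices, and $f_{\{i,j\}}\leq0$ otherwise. The second equation therefore forces a clique.

Conversely, given a clique of size $\kappa$, put $f_{\{0\}}=1$. Put $f_{\{i\}}=1$ on the clique and $-1$ elsewhere, and $f_{\{i,j\}}=2$ on its edges and $0$ on the other edges. These values are Lipschitz and satisfy the parity condition, so they extend to a rigid solution.

Proposition~\ref{prop:merge} combines the two equations into one integer vector whose entries are polynomial in $n$. Its positive and negative parts are two elections with the same number of voters, and this number is polynomial in $n$.
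\end{proof}

\section{Discussion and future work} \label{s:future}

The picture for large bisectors of two points is now as follows.
\begin{itemize}
\item With distributions written in binary, recognition is NP-complete for every effective family of metrics. So the hardness found in \cite{HW} is not special to the Hamming metric.
\item For every such family, it is NP-hard even to distinguish a hyperplane rule from a rule that ties all candidates on an open set.
\item For some quasimetrics recognition is easy.
\item With elections listed voter by voter, the Hamming and Kemeny metrics have different complexity unless $\mathrm P=\mathrm{NP}$.
\end{itemize}

We have not optimized the exponent $1/160$ or the running time of the reduction. Does every $M$-point metric space have an efficiently computable selector of size $\Omega(M)$? The cubes of \cite{KMO} have this size, which makes a positive answer plausible.

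The consensus in Corollary~\ref{cor:rule} is convex and separated, but we have not made it neutral or made it meet the boundary of the simplex, as \cite{HW} recommends. We do not know whether deciding if the rule has a large set of ties remains hard for every metric under those further conditions. It would also be interesting to treat $\ell^p$-votewise metrics with $p>1$, where the distance on the simplex no longer comes from a norm.

\end{document}
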